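\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tp}{^{\sf T}}
\newcommand{\sM}{{\sf M}}
\newcommand{\sW}{{\sf W}}
\newcommand{\sD}{{\sf D}}
\newcommand{\sS}{{\sf S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\kt}{\widetilde\kappa}
\newcommand{\ot}{\widetilde\omega}
\newcommand{\mt}{\widetilde m}
\newcommand{\ut}{\widetilde u}
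\newcommand{\ft}{\widetilde f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Double Robustness at No Cost in Transfer Regression\\ with Semi-non-parametric Nuisance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Regression under covariate shift is often carried out with two nuisance models, one for the density ratio and one for the response. \citet{liu} took both to be generalized partially linear. They proved $n^{1/2}$-asymptotic normality when one model is correct and both, including the wrong one, are fitted at prescribed rates. We strengthen this theorem in three ways. First, we obtain a normal approximation that is uniform over the union of the two models, with no convergence requirement on the wrong model and none on the parametric parts. The nonparametric parts may range over any bounded classes with a finite entropy integral. Second, our estimator attains the efficiency bound at every interior point of the union, whichever model is wrong. Third, a shrinkage version matches, locally uniformly, the squared-error risk of an efficient estimator that is told which model is correct. This last property depends on the number $d$ of regression coefficients. It is impossible for $d\le2$. When the two models offer isotropic variance reductions with ratio $R\ge1$, it is possible if $(d-2)^2\ge R(2d+4)$, hence for $d\ge6$ when $R=1$, and the critical dimension is asymptotic to $2\log R/\log(e/2)$ as $R\to\infty$.
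\end{abstract}

\section{Introduction}

\subsection{Background}

A regression model is often needed for a population in which the response has not been recorded, while labels are available from another population with different covariates. One can reweight the labeled sample, or impute the missing responses. Each approach needs a nuisance model, and a doubly robust estimator remains valid if either model is right.

This protection is usually paid for in precision. An analyst who knew which model to trust could use its restrictions to reduce the variance. We study how much of that payment is necessary when the nuisance models are infinite dimensional. For a regression with enough coefficients, none of it is.

\subsection{Problem statement}

We observe $n$ independent copies of $(X,Y)$ from a source population and, independently, $N$ copies of $X\in\mathbb R^p$ from a target population, with $n/N\to\rho\in[0,\infty)$. Write $\E_1$ and $\E_0$ for source and target expectations, and $P$ for the pair of laws of $(X,Y)$. The law of $Y$ given $X$ is common to both populations, with mean $\mu(X)$ and variance $\sigma^2(X)$. The target-to-source density ratio, when it exists, is $w(X)$. For regressors $A=A(X)\in\mathbb R^d$ and a link $g$, the parameter $\beta_0=\beta_0(P)$ solves
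\begin{equation}\label{eq:beta}
\E_0[A\{Y-g(A\tp\beta_0)\}]=0 .
\end{equation}
Following \citet{liu}, the weight model for $w$ and the imputation model for $\mu$ are
\begin{equation}\label{eq:models}
\omega(X)=\exp\{\psi\tp\alpha+h(Z)\},\qquad m(X)=g\{\phi\tp\gamma+r(Z)\}.
\end{equation}
Here $Z\in\mathbb R^{p_z}$ is a subvector of $X$, and $\psi,\phi$ are known vector functions of $X$ with first entry $1$.

Theorem 1 of \citet{liu} gives asymptotic normality of their augmented transfer regression learning (ATReL) estimator of $c\tp\beta_0$ when one model in \eqref{eq:models} is correct. It requires $n^{1/2}$-normal estimators of both $\alpha$ and $\gamma$. It also requires estimators of both $h$ and $r$ that approach the solutions of certain calibration equations, uniformly and at the $L_2$ rate $o_p(n^{-1/4})$. These requirements are verified when four limiting functions have H\"older smoothness above $p_z$ and a weight depending on $c$ has constant sign; splitting the sample by that sign is proposed otherwise. If one model is wrong, the variance depends on the limit of the wrong fit.

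\subsection{Literature review and our contribution}

Inference that survives a wrong nuisance model has been developed for sparse models by \citet{tan20} and \citet{smucler}, and for flexible learners by \citet{benkeser}, \citet{bonvini} and \citet{vdl}. These methods impose conditions on the limit of the wrong fit or on auxiliary regressions. Balancing weights avoid such conditions when one regression class is known to be correct. See \citet{hirshberg} and, for general classes and with variance minimization, \citet{gu}. The last paper is the closest precedent for our single-model estimator $\bh_\sM$ below.

When both models are correct, regular estimators in their union cannot improve on the nonparametric bound \citep{hahn,robins}. Under misspecification, \citet{cao}, \citet{tan10}, \citet{rotnitzky} and \citet{shu} minimize the variance within a family of doubly robust estimators when the weight model is right. \citet{lyu} reduce it when the imputation model is right. These optima are relative to the chosen family. For finite-dimensional moment models, \citet{lewbel} use specification statistics to recover the estimator from the correct model at a fixed distribution. Our selection step builds on that idea. \citet{testa} combine the imputation, weighting and doubly robust estimators nonlinearly, with the different aim of limiting the error when both models fail.

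Shrinkage toward restricted estimators goes back to \citet{james}; see \citet{george}, \citet{hansen} and \citet{cheng}. That work improves on the \emph{unrestricted} estimator. We ask for more: to match each of two \emph{restricted} estimators throughout the model in which it is valid.

Our results are the following.
\begin{enumerate}
\item Theorem \ref{thm:uniform} gives inference for the whole vector $\beta_0$, uniformly over the union model. The wrong fit need not converge, and there is no sign condition. For H\"older classes it suffices that the one correct component has smoothness above $p_z/2$.
\item Theorem \ref{thm:eff} shows that the same estimator has the least variance of all regular estimators at every interior point. The gain over ATReL can be arbitrarily large under either kind of misspecification.
\item Theorems \ref{thm:free} and \ref{thm:converse} concern neighborhoods of distributions at which both models hold, where no test can tell which one to trust. They give conditions under which the two single-model risks can, and cannot, be attained simultaneously. The conditions match to first order in the isotropic case.
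\end{enumerate}

\subsection{Outline of the paper}

Section \ref{sec:method} constructs the estimators and Section \ref{sec:theory} states their properties. Section \ref{sec:ex} works out three examples, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Method}\label{sec:method}

We write $|\cdot|$ for the Euclidean or operator norm, $\|f\|^2=\E_1f^2+\E_0f^2$, and $[x]_a=\max\{-a,\min(x,a)\}$.

\subsection{General form of the estimators}

Let $J=\E_0\{\dot g(A\tp\beta_0)AA\tp\}$, $\kappa=J^{-1}A$ and $u=\kappa\{\mu-g(A\tp\beta_0)\}$. A vanishing fraction of the data, the \emph{pilot}, will supply fits $\bt,\kt,\ot,\mt$ and two $\mathbb R^d$-valued functions $\bar v,\bar q$. Put
\[
G=\kt\{Y-g(A\tp\bt)\},\qquad \ut=\kt\{\mt-g(A\tp\bt)\}.
\]
With $\widehat\E_1,\widehat\E_0$ denoting averages over the remaining observations, define
\begin{equation}\label{eq:three}
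\begin{aligned}
\bh_\sM&=\bt+\widehat\E_1\{\bar v\,(Y-\mt)\}+\widehat\E_0\ut,\\
\bh_\sW&=\bt+\widehat\E_1\{\ot\,(G-\bar q)\}+\widehat\E_0\bar q,\\
\bh_\sD&=\bt+\widehat\E_1\{\kt\ot\,(Y-\mt)\}+\widehat\E_0\ut .
\end{aligned}
\end{equation}
The first relies on the imputation model, the second on the weight model, and the third has the usual doubly robust form. Failure to reject a model does not justify relying on it. Rejection of the \emph{other} model does, because one of the two is assumed correct.

\subsection{Semi-non-parametric nuisance models}

Fix $C_0>1$ and classes $\mathcal H,\mathcal R$ of functions of $Z$, equipped with a norm $\|\cdot\|_*$. This is either the supremum norm or the $L_2$ norm of a known probability measure. Let $\cW$ and $\cM$ consist of the functions \eqref{eq:models} with $|\alpha|,|\gamma|\le C_0$, $h\in\mathcal H$ and $r\in\mathcal R$. Members of these classes are labeled by their parameters. On $\cW$ we use the metric $\dist=|\alpha-\alpha'|+\|h-h'\|_*$, and likewise on $\cM$.

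Let $H\ge1$ be a nonincreasing function such that each class has an $\eps$-net with at most $e^{H(\eps)}$ members, and suppose that $I(\eps)=\int_0^\eps H^{1/2}$ is finite. Set
\[
\ell=\min\{\log n,\ I(n^{-1/4})^{-1/7}\},\qquad n_0=\lceil n/\ell\rceil,\qquad \delta=n^{-1/4}\ell^{-3}.
\]
Then $\ell\to\infty$ and, since $\delta H(\delta)^{1/2}\le I(\delta)\le\ell^{-7}$,
\begin{equation}\label{eq:tuning}
I(\delta)\le n_0^{1/2}\delta^2,\qquad H(\delta)\le n_0\delta^2,\qquad n_0\delta^2\ge n^{1/2}/\log^7n
\end{equation}
for large $n$. For $0\le k\le K=\lceil\log_2n\rceil$ let
\[
\eps_k=2^{-k}\delta,\qquad \zeta_k=\delta+\{H(\eps_k)/n_0\}^{1/2},\qquad \lambda_k=\zeta_k/(\ell\eps_k),
\]
and fix such an $\eps_k$-net $\cF_k$ of each class $\cF\in\{\cM,\cW\}$.

Let $\cT_\sM$ be the space of functions $\phi\tp b+f(Z)$ with $f$ bounded, and define $\cT_\sW$ in the same way from $\psi$. In each space fix a sequence $t_1,t_2,\ldots$ listing the entries of $\phi$, respectively $\psi$, and the indicators of all rational boxes for $Z$.

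\subsection{Estimation procedure for $\bh$}\label{sec:proc}

The pilot has four disjoint folds. Each consists of $n_0$ triples $(X_i,Y_i,X_i')$, formed by pairing a source observation with a target observation $X_i'$.

\paragraph{Step 1: nuisance fits (first fold).}
Let $L_f=\{Y-f(X)\}^2$ for $f\in\cM$ and $L_f=f^2(X)-2f(X')$ for $f\in\cW$. For each class, choose $\ft\in\cF_0$ to minimize the maximum, over $f'\in\cF_0$, of the fold average of $[L_f-L_{f'}]_\ell$. This truncated min--max fit, of the type used by \citet{audibert}, defines $\mt$ and $\ot$. Call $f\in\cF_0$ \emph{retained} if the fold average of $(f-\ft)^2(X)$ is at most $\ell^2\delta^2$.

Also partition $\mathbb R^p$ into the dyadic cubes of side $2^{-a_n}$ in $[-a_n,a_n)^p$ and one outer cell. The integers $a_n\to\infty$ grow slowly enough that there are $o(n_0)$ cells. Let $\check\mu$ and $\check\sigma^2$ be the empirical mean and variance of $Y$ in each cell (zero for an empty cell), projected on $[-C_0,C_0]$ and $[1/C_0,C_0]$.

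\paragraph{Step 2: preliminary coefficients and specification statistics (second fold).}
Let $\bt$ minimize, over $|\beta|\le C_0$, the norm of the empirical version of
\[
\E_1\{\ot A(Y-\mt)\}+\E_0[A\{\mt-g(A\tp\beta)\}].
\]
Let $\widetilde J$ be the empirical version of $J$ at $\bt$, and put $\kt=\widetilde J^{-1}A$. If the empirical version of $\E_0AA\tp$ has an eigenvalue below $1/(2C_0)$, put $\kt=0$ instead. In the manner of \citet{stute}, compute empirical versions $\widehat\Delta_\sM,\widehat\Delta_\sW$ of $\Delta_\sM(\mt)$ and $\Delta_\sW(\ot)$, where
\[
\Delta_\sM(m)=\sup_x|\E_1\{(Y-m)1_{X\le x}\}|,\qquad
\Delta_\sW(\omega)=\sup_x|\E_1(\omega1_{X\le x})-\E_01_{X\le x}| .
\]

\paragraph{Step 3: calibration (third fold).}
This step is run for each class and each of the $d$ coordinates. We suppress the coordinate index on $\kt$, $G$ and $\ut$. The inputs are as follows.
\begin{center}
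\begin{tabular}{cccccc}
\toprule
$\cF$&$D$&$\Lambda_i(e)$&$S$&$v^\circ$&$v^{\sD}$\\
\midrule
$\cM$&$\dot g\{g^{-1}(\mt)\}$&$\kt(X_i')e(X_i')$&$\check\sigma^2$&$0$&$\kt\ot$\\[4pt]
$\cW$&$\ot$&$G_ie(X_i)$&$\ot(\ot+n/N)$&$\dfrac{\ot\kt\{\check\mu-g(A\tp\bt)\}}{\ot+n/N}$&$\ut$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Lambda(e)$ be the mean of $\Lambda_i(e)$ given the earlier folds. We seek a function $v$ with $\E_1(ve)\approx\Lambda(e)$ for every plausible fitting error $e$, since this removes the bias. Subject to that, we want to minimize $Q(v)=\E_1\{S(v-v^\circ)^2\}$, which approximates the part of the variance that depends on $v$.

The errors are represented by families $\cE_0,\ldots,\cE_K$, treated as disjoint.
\begin{itemize}
\item $\cE_0$ contains $\pm(f-\ft)$ for every retained $f$, and $\pm\delta Dt_i$ for $i\le n$.
\item For $k\ge1$, $\cE_k$ contains $\pm(f-f')$ whenever $f\in\cF_k$, $f'\in\cF_{k-1}$, $\dist(f,f')\le3\eps_k$, and $f$ is within distance $2\delta$ of a retained function.
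\end{itemize}
Give $e\in\cE_k$ the initial weight $W_{e,0}=1/\{2(K+1)\#\cE_k\}$, and put $\Psi_i=\frac12+\sum_eW_{e,i}$. For $i=1,\ldots,n_0$ compute
\begin{align}
\bar e_i&=\frac1{4C_1\Psi_{i-1}}\sum_k\sum_{e\in\cE_k}W_{e,i-1}\exp(-\ell^2\zeta_k^2)[\lambda_ke]_1,
\qquad v_i=\Big[v^\circ-\frac{\bar e_i}{2\delta^2S}\Big]_{C_1},\label{eq:rule}\\
\xi_{e,i}&=\frac{v_i(X_i)[\lambda_ke(X_i)]_1-[\lambda_k\Lambda_i(e)]_1}{4C_1},
\qquad W_{e,i}=W_{e,i-1}\exp(-\ell^2\zeta_k^2)(1+\xi_{e,i}).\label{eq:update}
\end{align}
The constant $C_1\ge1$ is specified in Appendix \ref{app:uniform}. The output $n_0^{-1}\sum_iv_i$ is the relevant coordinate of $\bar v$ if $\cF=\cM$, and of $\bar q$ if $\cF=\cW$. This scheme combines chaining with defensive forecasting \citep{vovk} and the multiplicative update of \citet{cesa}.

We also make a \emph{checking run} of \eqref{eq:update}, with $v_i=v^\sD$ for every $i$.

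\paragraph{Step 4: selection and covariance (fourth fold).}
Reject the weight model if $\widehat\Delta_\sW>n^{-1/8}$ or a checking run with $\cF=\cM$ ends with $\Psi_{n_0}>n$. Reject the imputation model if $\widehat\Delta_\sM>n^{-1/8}$ or a checking run with $\cF=\cW$ does so. Define
\[
\bh=\begin{cases}\bh_\sM&\text{if only the weight model is rejected},\\
\bh_\sW&\text{if only the imputation model is rejected},\\
\bh_\sD&\text{otherwise}.\end{cases}
\]
On the fourth fold, compute the sample covariance matrices of the stacked source summands and the stacked target summands in \eqref{eq:three}. Multiply them by $n/(n-4n_0)$ and $n/(N-4n_0)$, and add them to obtain a $3d\times3d$ matrix $\widehat\Omega$. Let $\widehat V$ be its diagonal block for the selected estimator.

\subsection{The shrinkage estimator $\bh_\sS$}\label{sec:shrink}

When neither model is rejected, consider the contrasts
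\[
U_1=n^{1/2}(\bh_\sD-\bh_\sM),\qquad U_2=n^{1/2}(\bh_\sD-\bh_\sW).
\]
At least one of them is asymptotically pure noise. Let $\widehat\Sigma_1,\widehat\Sigma_2$ be their covariance matrices computed from $\widehat\Omega$. Choose risk budgets by one of two rules:
\[
\text{(I)}\ \ B_i=\tr\widehat\Sigma_i\ (i=1,2),\qquad\qquad
\text{(II)}\ \ B_1=B_2=\max_i\tr\widehat\Sigma_i .
\]
Put $\widehat d_e=\min_iB_i/|\widehat\Sigma_i|$ and $\widehat R=\max(B_1/B_2,B_2/B_1)$. For real $k>2$ let $\nu=2-4/k$ and
\begin{equation}\label{eq:varrho}
\varrho(k)=\max_{\nu/2\le\theta\le\nu}
\frac{\theta(\nu-\theta)-(2\theta-\nu)\E(\chi^2_k/k-\theta)_+}{\E(\chi^2_k/k-\theta)_+^2}.
\end{equation}
Suppose that neither model is rejected, $B_1,B_2>0$, $\widehat d_e>2$ and $\widehat R\le\varrho(\widehat d_e)$. Let $\theta$ be the least maximizer in \eqref{eq:varrho} at $k=\widehat d_e$, and set
\begin{equation}\label{eq:shrink}
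x_i=1+\frac{|U_i|^2-\tr\widehat\Sigma_i}{B_i},\quad
s_1=\min\Big\{1,\frac{\max(\theta,x_2)}{x_1}\Big\},\quad
s_2=\min\Big\{1,\frac{\max(\theta,x_1)}{x_2}\Big\},
\end{equation}
\[
\bh_\sS=\bh_\sD-n^{-1/2}(s_1U_1+s_2U_2).
\]
In all other cases put $\bh_\sS=\bh$. Thus the smaller standardized contrast is removed entirely. The larger one receives positive-part James--Stein shrinkage, with a threshold that rises with the smaller one.

\section{Theoretical analysis}\label{sec:theory}

All dimensions are fixed, and $\dot g$ is positive and locally Lipschitz. The subscript $-1$ removes the first entry of a vector.

\begin{assumption}[Regularity]\label{a:reg}
(i) $|A|$, $|\psi|$, $|\phi|$, $|\beta_0|$, $\E(Y^4\mid X)$ and $1/\sigma^2(X)$ are at most $C_0$.
(ii) The eigenvalues of $\E_0AA\tp$, $\E_1\Var_1(\psi_{-1}\mid Z)$ and $\E_1\Var_1(\phi_{-1}\mid Z)$ are at least $1/C_0$.
(iii) The target law of $Z$ has density at most $C_0$ with respect to its source law, and $\E_1f^2(Z)\le C_0^2\|f\|_*^2$ for bounded $f$.
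\end{assumption}

\begin{assumption}[One correct model]\label{a:spec}
Either $w$ exists and belongs to $\cW$, or $\mu$ agrees with a member of $\cM$ almost surely in both populations.
\end{assumption}

\begin{assumption}[Size of the classes]\label{a:ent}
The classes $\mathcal H$ and $\mathcal R$ are uniformly bounded by $C_0$ and compact for $\|\cdot\|_*$. The square roots of their log covering numbers are integrable at zero.
\end{assumption}

Assumption \ref{a:ent} is in force throughout. Let $\cP_\sW$ and $\cP_\sM$ be the sets of $P$ that satisfy Assumption \ref{a:reg} and, respectively, the first and second alternative of Assumption \ref{a:spec}. Let $\cP=\cP_\sW\cup\cP_\sM$.

\begin{remark}
Assumption \ref{a:ent} replaces all the estimation-error requirements of \citet{liu}. It holds for H\"older balls on $[0,1]^{p_z}$ with smoothness above $p_z/2$. A nuisance function whose model is wrong needs no smoothness. In $\cP_\sM$ the density ratio of $X$ need not exist, since overlap is required only for $Z$.
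\end{remark}

Let $W_1$ denote the Wasserstein distance of order one.

\begin{theorem}[Uniform validity]\label{thm:uniform}
There are a constant $C$ and events determined by the pilot, with probability tending to one uniformly over $P\in\cP$, on which $|\widehat V|\le C$ and
\[
W_1\Big[\mathrm{Law}\{n^{1/2}(\bh-\beta_0)\mid\text{pilot}\},\ N(0,\widehat V)\Big]\le C\ell^{-3}.
\]
Consequently, for every unit vector $c$ and $z>0$,
\[
\liminf_{n\to\infty}\inf_{P\in\cP}\Pb_P\big\{n^{1/2}|c\tp(\bh-\beta_0)|\le z(c\tp\widehat Vc)^{1/2}+\ell^{-1}\big\}\ge\Pb\{|N(0,1)|\le z\}.
\]
\end{theorem}

We next identify the variance. For $P\in\cP_\sM$ put $\dot g_0=\dot g\{g^{-1}(\mu)\}$. Define $t_\sM\in\cT_\sM^d$ on $\cP_\sM$, and $t_\sW\in\cT_\sW^d$ on $\cP_\sW$, by
\begin{align}
v^*&=\dot g_0t_\sM/\sigma^2,&\E_1(v^*\dot g_0t)&=\E_0(\kappa\dot g_0t)\quad\text{for all }t\in\cT_\sM,\label{eq:vstar}\\
q^*&=(wu+t_\sW)/(w+\rho),&\E_0\{(u-q^*)t\}&=0\quad\text{for all }t\in\cT_\sW.\label{eq:qstar}
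\end{align}
Lemma \ref{lem:riesz} gives existence, uniqueness and boundedness. An influence function is a pair $F=(F^1,F^0)$, with one part for each sample, and its covariance matrix is $\E_1(F^1F^{1\sf T})+\rho\,\E_0(F^0F^{0\sf T})$. Let $V_\sM,V_\sW,V_\sD$ be the covariance matrices of
\[
F_\sM=\big(v^*(Y-\mu),\,u\big),\quad
F_\sW=\big(w\kappa(Y-\mu)+w(u-q^*),\,q^*\big),\quad
F_\sD=\big(w\kappa(Y-\mu),\,u\big).
\]
The last is the nonparametric efficient influence function.

Call $P$ \emph{interior} if Assumption \ref{a:reg} holds with a constant below $C_0$, and each correct model has a representation with two properties. Its Euclidean parameter has norm below $C_0$. Its nonparametric part stays in the class after adding any sufficiently small multiple of $f$, for each $f$ in some linear space of bounded functions that is dense in the source $L_2$ space of $Z$. For a H\"older ball, the second property holds whenever the norm is below the radius.

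A \emph{path} through $P$ is a family $P_\eps\in\cP$ whose two laws have densities $1+\eps l+O(\eps^2)$ with respect to those of $P$, with bounded scores $l$ and uniform remainders. An estimator is \emph{regular} at $P$ if $n^{1/2}$ times its error under $P_{n^{-1/2}}$ has the same limit law for all paths.

\begin{theorem}[Efficiency throughout the union model]\label{thm:eff}
Let $P\in\cP$. Put $j=\sM$ if only the imputation model is correct, $j=\sW$ if only the weight model is correct, and $j=\sD$ if both are.
\begin{enumerate}
\item[(a)] The estimator $\bh$ is regular at $P$, $\widehat V\to V_j$ in probability, and
\[
n^{1/2}(\bh-\beta_0)=\frac1{n^{1/2}}\sum_{i=1}^nF_j^1(X_i,Y_i)+\frac{n^{1/2}}N\sum_{i=n+1}^{n+N}F_j^0(X_i)+o_p(1).
\]
\item[(b)] If $P$ is interior, the limit law of every regular estimator of $c\tp\beta_0$ has variance at least $c\tp V_jc$.
\end{enumerate}
\end{theorem}

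Thus a regular estimator pays for double robustness only at and near the intersection of the two models. The payment has two parts.

\begin{proposition}\label{prop:dec}
Let $P\in\cP_\sM\cap\cP_\sW$. The pairs $F_0=F_\sM+F_\sW-F_\sD$, $F_1=F_\sD-F_\sM$ and $F_2=F_\sD-F_\sW$ are mutually uncorrelated. Their covariance matrices satisfy
\[
V_\sM=\Sigma_0+\Sigma_2,\qquad V_\sW=\Sigma_0+\Sigma_1,\qquad V_\sD=\Sigma_0+\Sigma_1+\Sigma_2 .
\]
\end{proposition}

When $\Sigma_1,\Sigma_2\ne0$, define the effective dimension and the imbalance by
\[
d_e=\min_{i=1,2}\frac{\tr\Sigma_i}{|\Sigma_i|},\qquad
R=\max\Big(\frac{\tr\Sigma_1}{\tr\Sigma_2},\frac{\tr\Sigma_2}{\tr\Sigma_1}\Big).
\]
Write $P_n\to P$ if both laws of $(X,Y)$ converge in total variation. For any estimator $\check\beta$, $j\in\{\sM,\sW\}$ and $P\in\cP_j$, let
\[
r_j(\check\beta;P)=\sup_{P_n\in\cP_j,\ P_n\to P}\ \lim_{L\to\infty}\limsup_{n\to\infty}\
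\E_{P_n}\min\{n|\check\beta-\beta_0(P_n)|^2,L\}.
\]
The speed of convergence is unrestricted. This risk therefore covers undetectable, barely detectable and clearly detectable violations of the other model, and superefficiency at the point $P$ cannot lower it. We say that $\check\beta$ has the \emph{oracle risk} at $P\in\cP_\sM\cap\cP_\sW$ if
\[
r_\sM(\check\beta;P)\le\tr V_\sM\qquad\text{and}\qquad r_\sW(\check\beta;P)\le\tr V_\sW .
\]

\begin{theorem}[Double robustness at no cost]\label{thm:free}
If only model $j$ is correct at $P\in\cP$, then $r_j(\bh_\sS;P)=\tr V_j$. If both are correct and $\Sigma_1,\Sigma_2\neq0$, the following hold.
\begin{enumerate}
\item[(a)] Under rule (I), $\bh_\sS$ has the oracle risk at $P$ whenever $d_e>2$ and $R<\varrho(d_e)$. Moreover
\[
\varrho(k)>\frac{(k-2)^2}{2k+4},\qquad\liminf_{k\to\infty}\varrho(k)^{2/k}\ge\frac e2 .
\]
\item[(b)] Under rule (II), $\max_jr_j(\bh_\sS;P)\le\max(\tr V_\sM,\tr V_\sW)$ whenever
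\[
\max(\tr\Sigma_1,\tr\Sigma_2)\ge6\max(|\Sigma_1|,|\Sigma_2|).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
Let $P\in\cP_\sM\cap\cP_\sW$ be interior, with $\Sigma_0,\Sigma_1,\Sigma_2$ positive definite. Let $\check\beta$ be any estimator.
\begin{enumerate}
\item[(a)] $r_\sM(\check\beta;P)\ge\tr V_\sM$ and $r_\sW(\check\beta;P)\ge\tr V_\sW$.
\item[(b)] If $d\le2$, then $\max_jr_j(\check\beta;P)>\max(\tr V_\sM,\tr V_\sW)$.
\item[(c)] If $\Sigma_1,\Sigma_2$ are multiples of the identity and $\check\beta$ has the oracle risk at $P$, then
\[
R\le\frac{64\,d^{2/3}}{\Pb(\chi^2_d>2d+7d^{2/3})}=(e/2)^{d/2+o(d)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
By Theorem \ref{thm:converse}(a), the bounds in Theorem \ref{thm:free} are equalities at such points. Suppose also that $\Sigma_1,\Sigma_2$ are multiples of the identity, so that $d_e=d$. Then the critical dimension for the oracle risk is
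\[
\{1+o(1)\}\,\frac{2\log R}{\log(e/2)},\qquad R\to\infty .
\]
For $d\ge6$ and every $R$, the local minimax risk in the union model is exactly $\max(\tr V_\sM,\tr V_\sW)$, which is below the bound $\tr V_\sD$ for regular estimators. Appendix \ref{app:free} proves the same identity for $d\ge3$ and $R\ge15$. Hence Theorem \ref{thm:converse}(b) cannot be extended to $d=3$.
\end{remark}

\section{Examples}\label{sec:ex}

In each example $g$ is the identity, the covariates are mutually independent in each population, and the law of $Z$ does not shift. We take $C_0$ large and $\mathcal H,\mathcal R$ to be H\"older balls.

\paragraph{A wrong weight model.}
Let $A=\phi=1$ and $\psi=(1,X_1)\tp$. Let $X_1$ be Bernoulli with mean $\pi$ in the source and $1/2$ in the target. A second covariate $X_2$ also shifts but is omitted from the model. Let $Y$ be independent of $X$ with unit variance. Then $v^*=1$ and $V_\sM=1$. The expansion of \citet{liu} gives ATReL the variance $1/\{4\pi(1-\pi)\}$, which is unbounded as $\pi\to0$.

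If the shift in $X_2$ is removed, both models become correct and the regular bound jumps to $1/\{4\pi(1-\pi)\}$. So a regular estimator whose asymptotic variance is continuous in $P$ cannot be efficient at every interior point.

\paragraph{A wrong imputation model.}
Let $A=\phi=\psi=1$, with no shift. Let $Y$ be a random sign $X_1$ plus independent noise of variance $\sigma^2$. Then $q^*=X_1/(1+\rho)$ and $V_\sW=\sigma^2+\rho/(1+\rho)$, whereas ATReL has variance $1+\sigma^2$. The ratio is unbounded as $\sigma,\rho\to0$.

\paragraph{Two correct models.}
Let $A$ be the indicator vector of $d$ equally likely groups, and let $X_1,X_2$ be random signs in the source. Let $\psi$ span $(A,X_1)$ and $\phi$ span $(A,X_2)$. Take $w=1+aX_1$ with $0<a<1$, $\mu=bX_2$ with $b\ne0$, $\sigma^2=1$ and $\rho>0$. Then $v^*=\kappa=dA$ and $t_\sW=0$, so
\[
\Sigma_0\succeq dI_d,\qquad\Sigma_1=da^2I_d,\qquad\Sigma_2=d\rho^2b^2\,\E_0\{(w+\rho)^{-1}\}I_d .
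\]
Every pair $(d,R)$ in Remark \ref{rem:sharp} therefore occurs.

\section{Discussion}\label{sec:disc}

\paragraph{Contribution and limitation.}
A wrong nuisance model need not be fitted accurately, and it need not inflate the variance. With enough coefficients, not knowing which model is wrong can be costless even in the worst local case. The last guarantee concerns total squared error; the intervals of Theorem \ref{thm:uniform} are centered at $\bh$.

Our hypotheses do not formally contain those of \citet{liu}. Their theorem admits any learners that meet its rate conditions. We use specified classes, bounded features, overlap in $Z$ and conditional moment bounds. Our nets are exponentially large and $\ell$ grows slowly, so the construction establishes what is statistically attainable and is not proposed as a practical algorithm. We claim nothing when both models are wrong.

\paragraph{Small dimensions.}
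For isotropic $\Sigma_1=\Sigma_2$, the oracle risk is unattainable when $d\le2$ and attainable when $d\ge6$. We have not settled $d=3,4,5$, nor the exact condition for general matrices.

\paragraph{Large target samples.}
\citet{liu} ask what is gained when $N\gg n$. Theorem \ref{thm:eff} gives the optimal variance for each $\rho$. At $\rho=0$ we have $q^*=u$, so a correct weight model yields the nonparametric bound even if the imputation model is wrong. In that case $\Sigma_2=0$, so parts (a) and (b) of Theorem \ref{thm:free} concern $\rho>0$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

Constants $C$ depend only on $C_0$, $g$, the dimensions and $\sup n/N$. We take $n$ large. ``With high probability'' means with probability tending to one uniformly over $\cP$. Fitted functions are held fixed inside $\E_0$ and $\E_1$. Bounded conditional expectations and densities are given versions that are bounded everywhere.

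\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

\begin{lemma}\label{lem:riesz}
Let $\cT$ be $\cT_\sM$ or $\cT_\sW$.
\begin{enumerate}
\item[(a)] $\|t\|^2\le C\E_1t^2$ for $t\in\cT$. If $f,f'$ belong to the same class $\cF$, then $\|f-f'\|^2\le C\E_1(f-f')^2$ and $\|f-f'\|\le C\dist(f,f')$.
\item[(b)] Let $p,a,b$ be functions with $p>0$ and $p,1/p,|a|,|b|\le C$. There is an almost surely unique $t^\dagger\in\cT$ with
\[
\E_1(pt^\dagger t)=\E_0(at)+\E_1(bt)\quad\text{for all }t\in\cT,
\]
and it is bounded by a constant.
\item[(c)] Suppose that $P_n\to P$ in $\cP$, that $p_n,a_n,b_n$ satisfy these bounds, and that $\E_1|p_n-p|+\E_0|a_n-a|+\E_1|b_n-b|\to0$ under $P$. Then the corresponding solutions satisfy $\|t_n^\dagger-t^\dagger\|\to0$ under $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be $\phi_{-1}$ or $\psi_{-1}$, and write $t=x\tp c+f(Z)$. Assumption \ref{a:reg}(ii) gives $|c|^2\le C_0\E_1t^2$, and hence $\E_1f^2\le C\E_1t^2$. Assumption \ref{a:reg}(iii) then bounds $\E_0t^2$. The rest of (a) follows because $g$ and $\exp$ are bi-Lipschitz on bounded intervals.

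For (b), let $L(t)$ be the right side of the equation. By overlap in $Z$, $L(f)=\E_1(f_Lf)$ on functions of $Z$, for some bounded $f_L(Z)$. Put $x^\circ=x-\E_1(px\mid Z)/\E_1(p\mid Z)$. The eigenvalues of $\E_1(px^\circ x^{\circ\sf T})$ are bounded below, and
\[
t^\dagger=f_L/\E_1(p\mid Z)+L(x^\circ)\tp\{\E_1(px^\circ x^{\circ\sf T})\}^{-1}x^\circ
\]
solves the equation for $t=f(Z)$ and for the entries of $x^\circ$. These span $\cT$. Uniqueness follows from (a).

For (c), subtract the two equations at $t=t_n^\dagger-t^\dagger$. All functions are uniformly bounded, so replacing $P_n,p_n,a_n,b_n$ by their limits costs $o(1)$. Thus $\E_1(pt^2)\to0$, and (a) applies.
\end{proof}

\begin{lemma}\label{lem:pilot}
With high probability, the following hold for both classes.
\begin{enumerate}
\item[(a)] Every $e\in\cE_k$ satisfies $\|e\|\le C\ell\eps_k$. Also $e=Dt+e'$ for some $t$ in the corresponding space $\cT$, with $(\E_0+\E_1)|e'|\le C\ell^2\delta\eps_k$.
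\item[(b)] If $\cF$ is correct, with true function $f_0$, then $\|\ft-f_0\|\le C\ell\delta$. Moreover, there are $e_k\in\cE_k$ with $\|f_0-\ft-\sum_{k=0}^Ke_k\|\le C\delta/n$.
\item[(c)] $|\bt-\beta_0|+\sup|\kt-\kappa|\le C\ell\delta$ and $|\bt+\E_0G-\beta_0|\le C\ell^2\delta^2$.
\item[(d)] $|\widehat\Delta_\sM-\Delta_\sM(\mt)|\le\delta$ and $|\widehat\Delta_\sW-\Delta_\sW(\ot)|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use $\exp(y)\le1+y+y^2$ for $|y|\le1$, and $|[y]_\ell-y|\le y^2/\ell$. For a square-integrable variable $\xi$, Markov's inequality gives, with probability at least $1-2\exp(-3n_0\delta^2)$,
\begin{equation}\label{eq:conc}
\Big|n_0^{-1}\sum_i[\xi_i]_\ell-\E\xi\Big|\le2\E\xi^2/\ell+3\ell\delta^2 .
\end{equation}
By \eqref{eq:tuning}, this holds with high probability for all $\xi=L_f-L_{f'}$ and all $\xi=(f-f')^2(X)$ with $f,f'\in\cF_0$. In both cases $\E\xi^2\le C\E_1(f-f')^2$.

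The second choice of $\xi$ is unaffected by truncation. It shows that retained functions have $\|f-\ft\|\le C\ell\delta$, and that $f\in\cF_0$ is retained if $\E_1(f-\ft)^2\le\ell^2\delta^2/4$. This gives the first bound in (a). For $e=f-f'$, let $\eta,\eta',\widetilde\eta$ be the arguments of the link in $f,f',\ft$. Then
\[
|e-D(\eta-\eta')|\le C|\eta-\eta'|\,(|\eta-\widetilde\eta|+|\eta'-\widetilde\eta|).
\]
Both $f$ and $f'$ are within $C\ell\delta$ of $\ft$, so Cauchy--Schwarz completes (a). For $e=\pm\delta Dt_i$ the remainder is zero.

For (b), put $d_f^2=\E_1(f-f_0)^2$. Then $\E(L_f-L_{f'})=d_f^2-d_{f'}^2$, and the right side of \eqref{eq:conc} is at most $(d_f^2+d_{f'}^2)/2+3\ell\delta^2$. Let $f^{(k)}\in\cF_k$ be nearest to $f_0$. The criterion in Step 1 is at most $4\ell\delta^2$ at $f^{(0)}$, hence also at $\ft$. Comparing $\ft$ with $f^{(0)}$ gives $d_{\ft}^2\le16\ell\delta^2$. In particular $f^{(0)}$ is retained. Take $e_0=f^{(0)}-\ft$ and $e_k=f^{(k)}-f^{(k-1)}$.

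For (c), the estimating function of Step 2 at $\beta_0$ has conditional mean
\[
\E_1\{\ot A(\mu-\mt)\}-\E_0\{A(\mu-\mt)\}.
\]
By (b), this is $O(\ell\delta)$ under either model. By Chebyshev's inequality, its sampling error, and those of $AA\tp$ and $\dot g(A\tp\beta_0)AA\tp$, are at most $\delta$ with high probability. The empirical version of $\beta\mapsto\E_0\{Ag(A\tp\beta)\}$ is then strongly monotone on $|\beta|\le C_0$. So $|\bt-\beta_0|$ and $|\widetilde J-J|$ are $O(\ell\delta)$. By \eqref{eq:beta},
\[
\E_0G=\widetilde J^{-1}\{J(\beta_0-\bt)+O(\ell^2\delta^2)\}=\beta_0-\bt+O(\ell^2\delta^2).
\]

For (d), the expected supremum of the centered sample mean over a VC-subgraph class is at most $Cn_0^{-1/2}$ times the $L_2$ norm of its envelope \citep[Theorems 2.6.7 and 2.14.1]{vw}. Apply this to a fixed function multiplied by indicators of orthants, and use Markov's inequality.
\end{proof}

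Condition on the first two folds and on the event of Lemma \ref{lem:pilot}. Fix a class and a coordinate. Lemma \ref{lem:riesz}(b), with $p=D^2/S$, provides a bounded $t^\dagger\in\cT$ such that
\begin{equation}\label{eq:dagger}
v^\dagger=v^\circ+Dt^\dagger/S\quad\text{satisfies}\quad\E_1(v^\dagger Dt)=\Lambda(Dt)\quad\text{for all }t\in\cT.
\end{equation}
This does not require either model to be correct. Choose $C_1\ge1$ to be a uniform bound for $|v^\dagger|$ and $|v^\sD|$.

Call a function $v$ with $|v|\le C_1$ \emph{feasible} if $|\E_1(ve)-\Lambda(e)|\le\ell^{5/2}\delta\eps_k$ for all $k$ and $e\in\cE_k$. Call it \emph{balanced} if the same quantities are at most $C\ell^3\eps_k\zeta_k$. By Lemma \ref{lem:pilot}(a), $v^\dagger$ is feasible.

\begin{lemma}\label{lem:cal}
With high probability the following hold.
\begin{enumerate}
\item[(a)] The output $\bar v$ of \eqref{eq:rule}--\eqref{eq:update} is balanced, and $Q(\bar v)\le Q(v^\dagger)+\log(2n)/(n_0\delta^2)$.
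\item[(b)] If the checking run ends with $\Psi_{n_0}\le n$, then $v^\sD$ is balanced.
\item[(c)] If $v^\sD$ is feasible, then the checking run ends with $\Psi_{n_0}\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider either run, and let $\E^i$ be expectation given the observations before the $i$th. We have $|\xi_{e,i}|\le1/2$. Since $\lambda_k\|e\|\le C\zeta_k$ and $\E^i\Lambda_i(e)^2\le C\|e\|^2$,
\begin{equation}\label{eq:mom}
\E^i\xi_{e,i}^2\le C\zeta_k^2,\qquad
\Big|\E^i\xi_{e,i}-\frac{\lambda_k}{4C_1}\{\E_1(v_ie)-\Lambda(e)\}\Big|\le C\zeta_k^2 .
\end{equation}

\emph{Small final weight implies balance.} As $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the product
\[
\prod_i(1+\xi_{e,i})^{-1}\exp(\E^i\xi_{e,i}-2\E^i\xi_{e,i}^2)
\]
has mean at most one. With probability at least $1-1/n$, it is therefore at most $n/W_{e,0}$ for every $e$. Combining this with $W_{e,n_0}\le\Psi_{n_0}$ gives
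\[
\sum_i\E^i\xi_{e,i}\le\log\Psi_{n_0}+(\ell^2+C)n_0\zeta_k^2+\log n+2\log(1/W_{e,0}).
\]
Here $\log\#\cE_k\le2H(\eps_k)+\log(4n)$, so the last two terms are $O(n_0\zeta_k^2)$ by \eqref{eq:tuning}. If $\log\Psi_{n_0}\le\ell n_0\delta^2$, the right side is at most $C\ell^2n_0\zeta_k^2$. Now use \eqref{eq:mom}, divide by $n_0\lambda_k$, and recall that $\cE_k=-\cE_k$. It follows that $n_0^{-1}\sum_iv_i$ is balanced. This proves (b).

\emph{Growth of the weight.} Let $v$ be feasible. If $v$ were used in round $i$, \eqref{eq:mom} would give $\E^i\xi_{e,i}\le(\ell^{3/2}+C)\zeta_k^2\le\ell^2\zeta_k^2$. Since $\xi_{e,i}$ is affine in the function used, and $(1+y)\exp(-y)\le1$,
\begin{equation}\label{eq:drift}
\E^i\Psi_i\le\Psi_{i-1}\big[1+\E_1\{(v_i-v)\bar e_i\}\big].
\end{equation}
Take $v_i=v=v^\sD$. As $\Psi_0=1$, Markov's inequality proves (c).

The function $v_i$ in \eqref{eq:rule} minimizes $v\bar e_i+\delta^2S(v-v^\circ)^2$ pointwise over $|v|\le C_1$. Hence $\E_1\{(v_i-v^\dagger)\bar e_i\}\le\delta^2\{Q(v^\dagger)-Q(v_i)\}$. By \eqref{eq:drift}, the variable $\Psi_{n_0}\exp[-\delta^2\sum_i\{Q(v^\dagger)-Q(v_i)\}]$ has mean at most one. So, with probability at least $1-1/n$,
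\[
-\log2\le\log\Psi_{n_0}\le\log n+\delta^2\sum_i\{Q(v^\dagger)-Q(v_i)\}.
\]
The right side is at most $\ell n_0\delta^2$, which gives balance. Convexity of $Q$ gives the other claim in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We work on the events of the preceding lemmas. By \eqref{eq:tuning}, $\sum_k\eps_k\zeta_k\le2\delta^2+2I(\delta)n_0^{-1/2}\le4\delta^2$. Thus Lemma \ref{lem:pilot}(b) shows that, for a correct class and a balanced $v$,
\begin{equation}\label{eq:bal}
|\E_1\{v(f_0-\ft)\}-\Lambda(f_0-\ft)|\le C\ell^3\delta^2=Cn^{-1/2}\ell^{-3}.
\end{equation}

\emph{A correct model is not rejected.} Its specification statistic is $O(\ell\delta)=o(n^{-1/8})$. If the weight model is correct, $\kt\ot$ is feasible for $\cF=\cM$, because its discrepancy at $e$ is $\E_1\{\kt(\ot-w)e\}=O(\ell\delta\|e\|)$. If the imputation model is correct, $\ut$ is feasible for $\cF=\cW$, because its discrepancy is $\E_1\{\kt(\mt-\mu)e\}$. Lemma \ref{lem:cal}(c) applies in each case.

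\emph{Bias.} Subtract $\bt+\E_0G$ from the conditional means in \eqref{eq:three}. For $\bh_\sM$ and $\bh_\sD$ the result is
\[
\E_1\{v(\mu-\mt)\}-\E_0\{\kt(\mu-\mt)\},
\]
with $v=\bar v$ and $v=\kt\ot$ respectively. If the weight model is correct, the result for $\bh_\sW$ and $\bh_\sD$ can be written as
\[
\E_1\{(q-G)(w-\ot)\},
\]
with $q=\bar q$ and $q=\ut$ respectively. Combine \eqref{eq:bal} with Lemmas \ref{lem:pilot}(c) and \ref{lem:cal}. The conditional bias is at most $Cn^{-1/2}\ell^{-3}$ for $\bh_\sM$ on $\cP_\sM$, for $\bh_\sW$ on $\cP_\sW$, and for $\bh_\sD$ on $\cP$ when neither model is rejected. The selected estimator therefore satisfies this bound.

\emph{Normal approximation.} Given the pilot, the summands in \eqref{eq:three} are independent, with bounded fourth moments. Let $\Xi$ stack the three estimators, centered at their conditional means and multiplied by $n^{1/2}$. Its conditional covariance $\Omega$ is bounded.

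Convolving a $1$-Lipschitz function with $N(0,s^2I)$ changes it by at most $Cs$ and makes its third derivatives $O(s^{-2})$. Replacing the summands one at a time by normal vectors therefore gives $W_1\{\Xi,N(0,\Omega)\}\le C(s+s^{-2}n^{-1/2})$. Take $s=n^{-1/6}$. By Chebyshev's inequality, $|\widehat\Omega-\Omega|\le n^{-1/4}$ with high probability. Since $|\widehat\Omega^{1/2}-\Omega^{1/2}|\le|\widehat\Omega-\Omega|^{1/2}$,
\begin{equation}\label{eq:clt}
W_1\{\mathrm{Law}(\Xi\mid\text{pilot}),N(0,\widehat\Omega)\}\le Cn^{-1/8}.
\end{equation}
The selection depends only on the pilot, so the first assertion follows. Under an optimal coupling, the two vectors in that assertion differ by more than $\ell^{-1}$ with probability at most $C\ell^{-2}$. This proves the coverage bound.
\end{proof}

\section{Proofs of Proposition \ref{prop:dec} and Theorem \ref{thm:eff}}\label{app:eff}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
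All parts have mean zero, by \eqref{eq:beta} and \eqref{eq:qstar} with $t=1$. Explicitly,
\begin{align*}
F_0&=\big(v^*(Y-\mu)+w(u-q^*),\ q^*\big),\\
F_1&=\big((w\kappa-v^*)(Y-\mu),\ 0\big),\qquad F_2=\big(-w(u-q^*),\ u-q^*\big).
\end{align*}
Conditioning on $X$ shows that $F_1$ and $F_2$ are uncorrelated. The covariance of $F_1$ with $F_0$ is $\E_1\{(w\kappa-v^*)\dot g_0t_\sM\tp\}$, which vanishes by \eqref{eq:vstar}. That of $F_2$ with $F_0$ is
\[
\E_0[(u-q^*)\{(w+\rho)q^*-wu\}\tp]=\E_0\{(u-q^*)t_\sW\tp\}=0.
\]
Finally, $F_\sM=F_0+F_2$, $F_\sW=F_0+F_1$ and $F_\sD=F_0+F_1+F_2$.
\end{proof}

The next lemma treats moving distributions, as Theorem \ref{thm:free} requires. Convergence ``on an event'' means that the error, multiplied by the indicator of that event, tends to zero in probability.

\begin{lemma}\label{lem:limit}
Let the data come from $P_n\to P$, with $P_n,P\in\cP$. A model that is wrong at $P$ is rejected with probability tending to one. If $P\in\cP_\sM$, then $\|\mt-\mu\|\to0$ and $\E_1|\bar v-v^*|^2\to0$ on the event that the imputation model is not rejected. If $P\in\cP_\sW$, then $\|\ot-w\|\to0$ and $\E_1|\bar q-q^*|^2\to0$ on the event that the weight model is not rejected. Here all limits and norms refer to $P$.
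\end{lemma}

\begin{proof}
By the moment bounds, the expectations of $Y^af(X)$ under $P_n$ and $P$ differ by $o(1)$ for $a=0,1,2$, uniformly over $|f|\le1$. Hence the first two conditional moments of $Y$ under $P_n$ converge in $L_1$ to those under $P$. Being bounded, they also converge in $L_2$. Strong monotonicity in \eqref{eq:beta} gives $\beta_0(P_n)\to\beta_0(P)$. So $\bt\to\beta_0(P)$ and $\sup|\kt-\kappa|\to0$ in probability.

The empirical cell means of $Y$ and $Y^2$ have expected squared $L_2$ distance at most $C\,\#\{\text{cells}\}/n_0$ from the population cell means. The latter are best cellwise constant approximations. Their error tends to zero, by the previous paragraph and martingale convergence under $P$. Thus $\check\mu\to\mu$ and $\check\sigma^2\to\sigma^2$ in source $L_2$, in probability.

The functions $\Delta_\sM,\Delta_\sW$ under $P_n$ converge uniformly to those under $P$. The latter are continuous on the compact parameter sets. They vanish exactly at functions equal to $\mu$, respectively $w$, almost surely in the source. If $P\notin\cP_\sM$, then $P\in\cP_\sW$ and the two covariate laws are equivalent, so $\Delta_\sM$ has no zero. If $P\notin\cP_\sW$, then $\Delta_\sW$ has no zero. Compactness and Lemma \ref{lem:pilot}(d) now give rejection of a wrong model. With Lemma \ref{lem:riesz}(a), they also give the claims about $\mt$ and $\ot$.

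On the relevant event, Lemma \ref{lem:riesz}(c) shows that $t^\dagger$ in \eqref{eq:dagger} converges to the corresponding coordinate of $t_\sM$ or $t_\sW$. So $v^\dagger$ converges to that of $v^*$ or $q^*$. For the output $\bar v$ of either calibration,
\[
\E_1\{S(\bar v-v^\dagger)^2\}=Q(\bar v)-Q(v^\dagger)-2\E_1\{(\bar v-v^\dagger)Dt^\dagger\}.
\]
All functions are bounded, so it is immaterial whether expectations are under $P_n$ or $P$. By Lemma \ref{lem:cal}(a), $Q(\bar v)-Q(v^\dagger)\le o_p(1)$. Balance at $\delta Dt_i$, together with \eqref{eq:dagger}, gives $\E_1\{(\bar v-v^\dagger)Dt_i\}\to0$ for every fixed $i$. The span of the $t_i$ is $L_2$-dense in $\cT$, and $t^\dagger$ converges to a fixed element of $\cT$. So the last term also tends to zero. Since $S$ is bounded below, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}(a)]
Take $P_n=P$. With probability tending to one, $\bh=\bh_j$. By Lemma \ref{lem:limit}, its summands converge in $L_2$ to the two parts of $F_j$. This gives $\widehat V\to V_j$. The bias bound and a conditional variance calculation give the expansion over the observations outside the pilot. Restoring the pilot changes it by $o_p(1)$, because $n_0=o(n)$.

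Along a path, the laws of the pilot under $P_{n^{-1/2}}$ and $P$ differ by $O\{(n_0/n)^{1/2}\}$ in total variation. Hence $\widehat V\to V_j$ along the path, and Theorem \ref{thm:uniform} gives regularity.
\end{proof}

\paragraph{Local alternatives.}
Let $P$ be interior. For large $L$, the function
\[
f_L(X,Y)=\frac{[Y]_L-\E([Y]_L\mid X)}{\Cov([Y]_L,Y\mid X)}
\]
is bounded, with $\E(f_L\mid X)=0$ and $\E(Yf_L\mid X)=1$. It tends to $(Y-\mu)/\sigma^2$ in $L_2$ as $L\to\infty$.

A \emph{direction} $\fd=(l_1,l_0,t,f)$ consists of bounded functions $l_1,l_0,t$ of $X$ and a bounded $f(X,Y)$ with $\E(f\mid X)=0$. Define $P(\eps\fd)$ by tilting the two laws of $X$ proportionally to $\exp(\eps l_1)$ and $\exp(\eps l_0)$, and multiplying the conditional law of $Y$ by
\[
1+[g\{g^{-1}(\mu)+\eps t\}-\mu]f_L+\eps f .
\]
Terms involving $t$ are omitted if $P\notin\cP_\sM$. We use only $l_0=0$ if $\rho=0$.

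Call an element of $\cT_\sM$ or $\cT_\sW$ \emph{allowed} if its $Z$-part lies in the dense space from the definition of an interior point. For small $|\eps|$:
\begin{itemize}
\item $P(\eps\fd)\in\cP_\sM$ if $P\in\cP_\sM$, $f=0$ and $t$ is allowed (an $\sM$-direction);
\item $P(\eps\fd)\in\cP_\sW$ if $P\in\cP_\sW$ and $l_0-l_1$ is allowed (a $\sW$-direction).
\end{itemize}
In the second case the intercept absorbs the normalizing constants.

The observed-data scores are $\dot l_1=l_1-\E_1l_1+\dot g_0tf_L+f$ and $\dot l_0=l_0-\E_0l_0$. Let $S_n(\fd)$ be their sum over both samples, divided by $n^{1/2}$. By Taylor expansion, the log likelihood ratio of $P(n^{-1/2}\fd)$ to $P$ is $S_n(\fd)-\frac12\Var S_n(\fd)+o_p(1)$. Here $S_n$ is linear in $\fd$ and asymptotically normal. Differentiating \eqref{eq:beta} gives
\begin{equation}\label{eq:deriv}
\dot\beta(\fd)=\E_0(u\dot l_0)+\E_0[\kappa\{\dot g_0t+\E(Yf\mid X)\}]=\E_1(F_j^1\dot l_1)+\E_0(F_j^0\dot l_0).
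\end{equation}
The second equality holds with $j=\sD$ whenever $P\in\cP_\sW$. It holds with $j=\sM$ for $\sM$-directions by \eqref{eq:vstar}, and with $j=\sW$ for $\sW$-directions by \eqref{eq:qstar}.

Put $l^*=w(u-q^*)$, so that $l^*+t_\sW=\rho q^*$. Consider the following directions, coordinate by coordinate.
\begin{center}
\begin{tabular}{cll}
\toprule
$F$&direction&type\\
\midrule
$F_\sM$&$(0,\ \rho u,\ t_\sM,\ 0)$&$\sM$\\
$F_\sW$&$(l^*,\ l^*+t_\sW,\ 0,\ w\kappa\sigma^2f_L)$&$\sW$\\
$F_0$&$(l^*,\ l^*+t_\sW,\ t_\sM,\ 0)$&both\\
$F_1$&$(0,\ 0,\ 0,\ (w\kappa-v^*)\sigma^2f_L)$&$\sW$\\
$F_2$&$(-l^*,\ \rho(u-q^*),\ 0,\ 0)$&$\sM$\\
\bottomrule
\end{tabular}
\end{center}
Replace $t_\sM,t_\sW$ by allowed approximations and take $L$ large. Each direction then has the stated type, and its score is arbitrarily close in $L_2$ to $(F^1,\rho F^0)$. When $\rho=0$ we have $l^*=t_\sW=0$, and we keep these values.

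\begin{proof}[Proof of Theorem \ref{thm:eff}(b)]
We may assume that the limit variance is finite. Take finitely many directions, each of type $\sM$ or $\sW$. Along a subsequence, the normalized error and the $S_n(\fd)$ converge jointly under $P$, say to $\Gamma$ and $S(\fd)$. Regularity and Le Cam's third lemma give, for every real $h$,
\[
\E\big[\Gamma\exp\{hS(\fd)-\tfrac12h^2\Var S(\fd)\}\big]=\E\Gamma+h\,c\tp\dot\beta(\fd).
\]
Differentiation at zero yields $\Cov\{\Gamma,S(\fd)\}=c\tp\dot\beta(\fd)$. This identity extends by linearity to sums of the directions.

Use the direction for $c\tp F_j$ if $j\ne\sD$, and the sum of those for $c\tp F_\sM$ and $c\tp F_1$ if $j=\sD$. By \eqref{eq:deriv}, both $c\tp\dot\beta(\fd)$ and $\Var S(\fd)$ can be made arbitrarily close to $c\tp V_jc$. Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

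The \emph{Gaussian problem} is to estimate $a_1+a_2$ under squared error from independent $U_i\sim N(a_i,\Sigma_i)$ in $\mathbb R^d$, knowing that $a_1=0$ or $a_2=0$.

\begin{lemma}\label{lem:gauss}
Let $k>2$, and let $B_i>0$ satisfy $B_i\ge\tr\Sigma_i$ and $B_i\ge k|\Sigma_i|$. Suppose that $R=\max(B_1/B_2,B_2/B_1)\le\varrho(k)$. Define $s_1,s_2$ by \eqref{eq:shrink}, with $\Sigma_i$ in place of $\widehat\Sigma_i$ and $\theta$ a maximizer in \eqref{eq:varrho}. Then the estimator
\[
(1-s_1)U_1+(1-s_2)U_2
\]
has risk at most $B_1$ when $a_2=0$, and at most $B_2$ when $a_1=0$. It is Lipschitz in $(U_1,U_2)$ with constant at most $CR^{1/2}$.
\end{lemma}

\begin{proof}
Write $x=x_1$, $y=x_2$, $s=s_1$, $M=\max(\theta,y)$ and $\tau=\tr\Sigma_1$. Note that $|U_1|^2\le B_1x$ and $|U_2|^2\le B_2y$. The function $s$ is continuous and equals one outside $\{x>M\}$. On that set, $|U_1||\nabla_{U_1}s|\le2$ and $|U_1||\nabla_{U_2}s|\le2R^{1/2}$. This and symmetry give the Lipschitz bound.

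By symmetry it remains to treat $a_2=0$. Replacing $U_2$ by $-U_2$ leaves $s_1,s_2$ unchanged, so the cross term in the risk vanishes. The identity of \citet{stein81} states that $\E\{(U_1-a_1)\tp f(U_1)\}=\E\tr\{\Sigma_1\nabla f(U_1)\}$ for Lipschitz $f$. Applying it given $U_2$, with $s_x=\partial s/\partial x\le0$, we get
\[
\E|(1-s)U_1-a_1|^2=\E\big\{\tau(1-2s)+s^2|U_1|^2+4|s_x|U_1\tp\Sigma_1U_1/B_1\big\}.
\]
The first two terms equal $B_1(1-2s+s^2x)-(B_1-\tau)(1-s)^2$. The third is at most $4B_1x|s_x|/k$. Hence the total risk is at most $B_1(1+\E\Upsilon)$, where
\[
\Upsilon=s^2x-2s+4x|s_x|/k+R(1-s_2)^2y .
\]
Put $z=\max(\theta,x)$ and recall that $\nu=2-4/k$. There are three cases.
\begin{itemize}
\item If $y\le z$ and $x>M$, then $s_2=1$ and $s=M/x$, so $z\Upsilon=M(M-\nu)$.
\item If $y\le z$ and $x\le M$, then $s=s_2=1$ and $z=M$, so $z\Upsilon\le M(M-\nu)$.
\item If $y>z$, then $s=1$ and $s_2=z/y$, so $z\Upsilon\le z(z-\nu)+R(y-z)^2$.
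\end{itemize}
Expand $t(t-\nu)=-\theta(\nu-\theta)+(2\theta-\nu)(t-\theta)+(t-\theta)^2$. We have $2\theta\ge\nu$ and $R\ge1$. In the last case also $(z-\theta)^2+R(y-z)^2\le R(y-\theta)^2$. So in every case
\begin{equation}\label{eq:key}
z\Upsilon\le-\theta(\nu-\theta)+(2\theta-\nu)(y-\theta)_++R(y-\theta)_+^2 .
\end{equation}

The right side is convex in $y$. Now $ky$ has the law of $\sum_ic_i\chi^2_{1,i}+k-\sum_ic_i$, with independent terms, $0\le c_i\le1$ and $\sum_ic_i\le k$. For independent gamma variables,
\[
\E(\chi^2_c\mid\chi^2_c+\chi^2_{1-c})=c(\chi^2_c+\chi^2_{1-c}).
\]
Thus $y$ is distributed as a conditional expectation of $\chi^2_k/k$. By Jensen's inequality and $R\le\varrho(k)$, the right side of \eqref{eq:key} has nonpositive mean. Since $z>0$ depends only on $U_1$, we conclude that $\E(\Upsilon\mid U_1)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Suppose that only model $j$ is correct at $P$, and let $P_n\to P$ in $\cP_j$. By Lemma \ref{lem:limit}, $\bh_\sS=\bh_j$ with probability tending to one, and $\widehat V\to V_j$. Theorem \ref{thm:uniform} gives the first claim.

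Now let both models be correct at $P$, and take $P_n\to P$ in $\cP_\sM$. The imputation model is not rejected, with probability tending to one. On the event that the weight model is rejected, $\bh_\sS=\bh_\sM$. Its conditional truncated risk is at most $\tr V_\sM+o_p(1)$.

On the event that neither is rejected, put
\[
U_0=n^{1/2}\{\bh_\sM+\bh_\sW-\bh_\sD-\beta_0(P_n)\}.
\]
By Lemma \ref{lem:limit} and Proposition \ref{prop:dec}, the estimated covariance of $(U_0,U_1,U_2)$ converges to $\mathrm{diag}(\Sigma_0,\Sigma_1,\Sigma_2)$. Both $\bh_\sM$ and $\bh_\sD$ have bias $o(n^{-1/2})$. By \eqref{eq:clt}, the conditional law of $(U_0,U_1,U_2)$ is therefore within $o_p(1)$, in $W_1$, of
\[
N\{(-a_2,0,a_2),\ \mathrm{diag}(\Sigma_0,\widehat\Sigma_1,\widehat\Sigma_2)\}.
\]
Here $a_2$ is determined by the pilot and may be arbitrarily large. When shrinkage is applied,
\[
n^{1/2}\{\bh_\sS-\beta_0(P_n)\}=U_0+(1-s_1)U_1+(1-s_2)U_2 .
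\]
The truncated squared norm of this vector is Lipschitz in $(U_0,U_1,U_2)$, with a constant that is bounded in probability. Lemma \ref{lem:gauss}, applied with the estimated matrices, bounds the conditional truncated risk by $\tr\Sigma_0+B_2+o_p(1)$. For $P_n\in\cP_\sW$ the same argument gives $\tr\Sigma_0+B_1+o_p(1)$. Bounded convergence removes the conditioning. These are the asserted risk bounds, provided that shrinkage is applied, on the event that neither model is rejected, with probability tending to one.

The function $\varrho$ is continuous, so this proviso holds in (a). Taking $\theta=1-2/k$ in \eqref{eq:varrho} gives
\[
\varrho(k)>\frac{(1-2/k)^2}{\E(\chi^2_k/k-1+2/k)^2}=\frac{(k-2)^2}{2k+4}.
\]
In particular $\varrho(k)>1$ for $k\ge6$. Under rule (II) we have $\widehat R=1$, so the proviso also holds in (b).

Finally, fix $\theta\in(1,2)$ and let $k\to\infty$. The numerator in \eqref{eq:varrho} tends to $\theta(2-\theta)>0$. With $t=k(1-1/\theta)/2\ge1$ we have $y_+^2\le\exp(ty)$, so the denominator is at most
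\[
\E\exp\{t(\chi^2_k/k-\theta)\}=(\theta e^{1-\theta})^{k/2}.
\]
Letting $\theta\uparrow2$ proves $\liminf\varrho(k)^{2/k}\ge e/2$.
\end{proof}

\begin{proof}[Proof of the claim for $d\ge3$ and $R\ge15$ in Remark \ref{rem:sharp}]
By symmetry and scaling, take $\Sigma_1=I_d$ and $\Sigma_2=I_d/R$. Put $x=|U_1|^2$ and $y=R|U_2|^2$, and use $s_1=\min\{1,(d-2)/x\}$ and $s_2=\min(1,x/y)$. The resulting estimator is Lipschitz, and the cross term in its risk again vanishes.

Suppose that $a_2=0$, and let $z=\max(x,d-2)$. Stein's identity bounds the risk of $(1-s_1)U_1$ by $d-(d-2)^2\E z^{-1}$. The other term contributes at most
\[
R^{-1}\E(y1_{y>x})\le R^{-1}d(d+2)\,\E z^{-1}.
\]
The total is at most $d$, because $d(d+2)\le15(d-2)^2$.

Suppose that $a_1=0$. Then $\E|(1-s_1)U_1|^2\le\E\{(x-d+2)^2/x\}=2$. Also $|s_2U_2|^2\le x/R$, so $(1-s_2)U_2$ has risk at most $4d/R$. The total is again at most $d$. The argument in the preceding proof transfers these bounds to $\cP$, and Theorem \ref{thm:converse}(a) gives equality.
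\end{proof}

\section{Proof of Theorem \ref{thm:converse}}

\begin{lemma}\label{lem:reduce}
Under the conditions of Theorem \ref{thm:converse}, write $r_j=r_j(\check\beta;P)$ and suppose that $\min(r_\sM,r_\sW)<\infty$. Then the Gaussian problem has an estimator $\vartheta(U_1,U_2)$ with risk at most $r_\sM-\tr\Sigma_0$ when $a_1=0$, and at most $r_\sW-\tr\Sigma_0$ when $a_2=0$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$ and let $\Sigma=\mathrm{diag}(\Sigma_0,\Sigma_1,\Sigma_2)$. Take the $3d$ directions of Appendix \ref{app:eff} for the coordinates of $F_0,F_1,F_2$. Let $\fd_h$ be their linear combination with coefficients $h=(h_0,h_1,h_2)$. For large $n$, $P(n^{-1/2}\fd_h)$ belongs to $\cP_\sM$ if $h_1=0$, and to $\cP_\sW$ if $h_2=0$.

This family is locally asymptotically normal. By Proposition \ref{prop:dec}, its information matrix can be made arbitrarily close to $\Sigma$. By \eqref{eq:deriv}, $\dot\beta(\fd_h)=\sum_iM_ih_i$ with each $M_i$ arbitrarily close to $\Sigma_i$. Reparametrize by $a_i=M_ih_i$. The limit experiment observes $N\{(a_0,a_1,a_2),\Sigma'\}$, its estimand is $a_0+a_1+a_2$, and we may arrange that $\Sigma'\succeq(1-\eps)\Sigma$.

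Since one of the risks is finite, $n^{1/2}\{\check\beta-\beta_0(P)\}$ is tight under $P$. Along a subsequence it converges jointly with the scores. By Le Cam's third lemma, it then converges in law under every $h$. The asymptotic representation theorem \citep[Theorems 9.3 and 9.4]{vdv} says that such limit laws are those of a single randomized estimator in the limit experiment. By monotone convergence in the truncation level, that estimator has risk at most $r_\sM$ when $a_1=0$ and at most $r_\sW$ when $a_2=0$. The parameter sets are cones. Rescaling and adding independent noise therefore gives an estimator $\vartheta'(U_0,U_1,U_2)$ for covariance $\Sigma$, with risk bounds $r_j/(1-\eps)$.

Give $a_0$ the prior $N(0,I_d/\eps)$. The posterior residual $a_0-\E(a_0\mid U_0)$ is independent of all observations. So the averaged risk equals
\[
\tr(\Sigma_0^{-1}+\eps I_d)^{-1}+\E|\vartheta'-\E(a_0\mid U_0)-a_1-a_2|^2 .
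\]
Average $\vartheta'-\E(a_0\mid U_0)$ over $U_0$ and the randomization. By Jensen's inequality, the result $\vartheta_\eps(U_1,U_2)$ satisfies the claimed bounds up to errors that vanish as $\eps\to0$.

The origin belongs to both parameter sets, so the $\vartheta_\eps$ are bounded in $L_2$ at the origin. By weak compactness and Mazur's lemma, convex combinations with $\eps\to0$ converge almost everywhere. Convexity of the loss and Fatou's lemma show that the limit satisfies the exact bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(a) The minimax risk for the unrestricted mean of $N(a_i,\Sigma_i)$ is $\tr\Sigma_i$, as normal priors with growing variance show. Combine this with Lemma \ref{lem:reduce} and Proposition \ref{prop:dec}.

(b) Suppose by symmetry that $\tr\Sigma_1\ge\tr\Sigma_2$, and that the claim fails. Lemma \ref{lem:reduce} gives an estimator $\vartheta=U_1+f(U_1,U_2)$ with risk at most $\tr\Sigma_1$ on both parameter sets. We use the classical admissibility argument in dimension at most two \citep{stein56,brown}.

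Let $a_2=0$ and $\bar f(a)=\E_af$, where $a=a_1$. The risk bound implies
\[
\E_a|f|^2\le-2\E_a\{(U_1-a)\tp f\}=-2\,\mathrm{div}\{\Sigma_1\bar f(a)\}.
\]
Multiply by $\varphi^2(a)$, where $\varphi(a)=\min\{1,(1-\log|a|/\log L)_+\}$, and integrate by parts. Cauchy--Schwarz gives
\[
\int\varphi^2\,\E_a|f|^2\,da\le16|\Sigma_1|^2\int|\nabla\varphi|^2\,da .
\]
For $d\le2$ the right side tends to zero as $L\to\infty$. Hence $f=0$ almost everywhere. But $U_1$ has risk $\tr\Sigma_1+|a_2|^2$ when $a_1=0$, a contradiction.

(c) Take $\Sigma_1=I_d$ and $\Sigma_2=I_d/R$, by symmetry and scaling. Lemma \ref{lem:reduce} gives $\vartheta$ with risk at most $d$ when $a_2=0$, and at most $d/R$ at the origin. This is a constrained risk problem of the kind studied by \citet{bickel}.

Put $\eta=d^{-1/3}$ and $\mathcal A=\{|\vartheta|>\eta d^{1/2}/8\}$. At the origin, Markov's inequality gives
\[
\Pb_0(\mathcal A)\le64d^{2/3}/R .
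\]
Let $\Pb_\pi$ be the mixture with $a_2=0$ and $a_1$ uniform on the sphere $|a_1|^2=(1+\eta)d$. Outside $\mathcal A$, the loss is at least $d\{(1+\eta)^{1/2}-\eta/8\}^2\ge d(1+\eta/2)$. Hence $\Pb_\pi(\mathcal A)\ge\eta/3$.

Under $\Pb_\pi$, $|U_1|^2$ has mean $2d+d^{2/3}$ and variance at most $10d$. By Chebyshev's inequality,
\[
\Pb_\pi(|U_1|^2>2d+7d^{2/3})\le10\eta/36<\Pb_\pi(\mathcal A).
\]
The likelihood ratio $d\Pb_\pi/d\Pb_0$ is an increasing function of $|U_1|$. The Neyman--Pearson lemma therefore gives $\Pb_0(\mathcal A)\ge\Pb(\chi^2_d>2d+7d^{2/3})$, which proves the inequality. By Cram\'er's theorem, this tail probability is $\exp\{-d(1-\log2)/2+o(d)\}$.
\end{proof}

\end{document}
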